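\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\col}{col}
\newcommand{\X}{{\bf X}}
\newcommand{\y}{{\bf y}}
\newcommand{\w}{{\bf w}}
\newcommand{\bb}{{\bf b}}
\newcommand{\rr}{{\bf r}}
\newcommand{\PP}{{\bf P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\epsilon}

\title{High SNR Consistency in Compressive Sensing:\\ A Short Unified Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kallummil and Kalyani identified the tuning parameters with which $l_0$-penalized least squares, two forms of LASSO, the Dantzig selector and two forms of orthogonal matching pursuit (OMP) recover a sparse support as the signal to noise ratio (SNR) tends to infinity. Their analysis treats the algorithms one at a time and imports noisy recovery theorems of Tropp and of Cai and Wang. This paper gives one short, self-contained proof for all six algorithms. A bound on the residual, shared by all of them, prevents missed discoveries and forces the tuning parameter to diverge. Projecting the fitted signal onto the span of the true columns prevents false discoveries. No subgradient, dual certificate, Lagrange multiplier or chi square asymptotics is used. The proof also extends the Dantzig selector result from orthonormal matrices to the exact recovery condition, weakens a hypothesis in the necessary conditions for LASSO, and supplies necessary conditions for OMP.
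\end{abstract}

\section{Introduction}
Suppose we observe $\y=\X\beta+\w$, where the known matrix $\X\in\mathbb{R}^{n\times p}$ has columns of unit $l_2$ norm and $\w\sim\mathcal{N}({\bf 0},\sigma^2{\bf I}_n)$. We allow $p>n$. A subset selection procedure (SSP) uses $\y$, $\X$ and $\sigma$ to form an estimate $\hat\I$ of $\I=\supp(\beta)$, and its probability of error is $PE=\mathbb{P}(\hat\I\neq\I)$. High SNR consistency, studied for model order selection by Ding and Kay \cite{ding}, asks that $PE\to0$ as $\sigma\to0$ with $\X$ and $\beta$ fixed.

The main result of Kallummil and Kalyani \cite{KK} is a criterion for this property, established through eleven theorems on six SSPs. The effective threshold of the SSP must tend to zero, and it must do so more slowly than $\sigma$. This paper gives a simpler proof of that criterion. We first fix notation and review the existing proofs.

\subsection{Notations}
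$\X_j$ is the $j^{th}$ column of $\X$, $\X_\J$ collects the columns indexed by $\J\subseteq[p]=\{1,\dots,p\}$, and $\col(\cdot)$ is the column space. If $\X_\J$ has full column rank, $\X_\J^\dagger=(\X_\J^T\X_\J)^{-1}\X_\J^T$. $\PP$ is the orthogonal projector onto $\col(\X_\I)$. We write $\|{\bf A}\|_{q,s}=\max_{\|{\bf x}\|_q=1}\|{\bf Ax}\|_s$, and $Q(\cdot)$ is the upper tail of $\mathcal{N}(0,1)$. Throughout, $k^*=|\I|$ and
\[
\rr(\bb)=\y-\X\bb,\qquad \eps=\|\w\|_2,\qquad \beta_{min}=\min_{j\in\I}|\beta_j|.
\]
Empty sums and maxima are $0$, and empty minima are $\infty$. Limits are taken as $\sigma\to0$. Since the columns have unit norm,
\begin{equation}\label{unit}
\|\X^T{\bf v}\|_\infty\le\|{\bf v}\|_2\quad\text{and}\quad\|\X\bb\|_2\le\|\bb\|_1 .
\end{equation}

\subsection{Prior literature on support recovery at high SNR}
In \cite{KK}, $l_0$-penalty is analysed through a union bound over all subsets and limits of non-central chi square variables. The results for LASSO rest on Theorems 8 and 14 of Tropp \cite{relax} (see also \cite{corr}), and those for OMP rest on Cai and Wang \cite{cai}. Necessity is proved by building an error event for each algorithm and each condition.

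The usual proof of support recovery for LASSO solves the problem restricted to $\I$, certifies that solution by a subgradient, and then excludes other minimizers \cite{fuchs,relax,wain}. Constrained problems need a further Lagrangian or duality step \cite{relax,degraux}. The most direct argument we know is that of van de Geer and B\"uhlmann \cite[Lemma 6.2]{vdg}, \cite[Ch.~7]{bvdg}, who eliminate the true coordinates from the subgradient equations of the minimizer. Our treatment of LASSO is closest to theirs. It replaces those equations by a comparison of two vectors, and this is why it carries over to the constrained problems.

Several of our ingredients have earlier sources. That LASSO obeys the Dantzig constraint is used in \cite{lounici,brt}, and Lemma \ref{res} records the same fact for all six SSPs. Lemma \ref{stab} is a standard estimate, cf.\ \cite[Theorem 4.3]{lorenz}. Part A1) of Lemma \ref{proj} is Tropp's argument for noiseless basis pursuit \cite{greed}. Part A3) is his estimate for OMP with a noise term added, as in \cite{cai,denis}. Deterministic guarantees of the same form as Theorem \ref{det} are known for individual algorithms \cite{relax,lorenz,degraux}. Large sample consistency of the Dantzig selector under irrepresentable conditions is studied in \cite{gai}.

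\subsection{Contributions of this paper}
We express every SSP through one threshold $\tau>0$. Four of them return $\hat\I=\supp(\hat\beta)$, where $\hat\beta$ is any solution of
\begin{align*}
(l_0\text{-penalty}):&\ \min_\bb\ \|\rr(\bb)\|_2^2+\tau^2\|\bb\|_0,\\
(l_1\text{-penalty}):&\ \min_\bb\ \tfrac12\|\rr(\bb)\|_2^2+\tau\|\bb\|_1,\\
(l_1\text{-error}):&\ \min_\bb\ \|\bb\|_1\ \text{ s.t. }\|\rr(\bb)\|_2\le\tau,\\
(\text{DS}):&\ \min_\bb\ \|\bb\|_1\ \text{ s.t. }\|\X^T\rr(\bb)\|_\infty\le\tau.
\end{align*}
The middle two are the forms of LASSO, and DS is the Dantzig selector.

OMP starts from $\J=\emptyset$ and $\bb={\bf 0}$. While its stopping condition fails, it adds to $\J$ an index maximizing $|\X_j^T\rr(\bb)|$ and replaces $\bb$ by a least squares estimate supported in $\J$. It returns $\hat\I=\J$ and $\hat\beta=\bb$. The two stopping conditions are
\[
\|\rr(\bb)\|_2<\tau\qquad\text{and}\qquad\|\X^T\rr(\bb)\|_\infty<\tau .
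\]
Ties are broken by any measurable rule. An infeasible program, or a run of OMP that never stops, counts as an error.

In the notation of \cite{KK}, $\tau=\sigma\sqrt{\Gamma_0}$ for $l_0$-penalty and $\tau=\sigma\Gamma_i$, $1\le i\le5$, for the other SSPs. The criterion of \cite{KK} then takes the single form
\begin{equation}\label{crit}
\tau/\sigma\to\infty\quad\text{and}\quad\tau\to0.
\end{equation}
We prove its sufficiency and necessity from three elementary lemmas, without quoting any recovery theorem. The proof gives three extensions of \cite{KK} at no extra cost. DS no longer needs an orthonormal $\X$. The necessity of $\tau/\sigma\to\infty$ for LASSO no longer needs a superset of $\I$ satisfying the exact recovery condition. Finally, necessity is proved for OMP. The conditions for OMP are quoted as necessary in \cite[Lemma 1]{KK2}, but \cite{KK} supports this only numerically.

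\subsection{Organization of paper}
Section II states the result and proves two bounds common to all SSPs. Sections III, IV and V prove sufficiency for $l_0$-penalty, the convex relaxations and OMP, respectively. Section VI proves necessity.

\section{Mathematical preliminaries}
\subsection{Qualifiers for the design matrix}
The assumptions on $\X$ are those of \cite{KK}.

{\bf Definition 1:} The spark condition, $spark(\X)>2k^*$, holds if every set of at most $2k^*$ columns is linearly independent.

{\bf Definition 2:} The exact recovery condition (ERC) \cite{greed} holds if $\X_\I$ has full column rank and
\[
erc(\X,\I)=\max_{j\notin\I}\|\X_\I^\dagger\X_j\|_1<1 .
\]

We call $(\X,\I)$ \emph{admissible} for $l_0$-penalty if the spark condition holds, and admissible for the other five SSPs if ERC holds. For $\X_\J$ of full column rank, let
\[
K_\J=\max\{1,\|(\X_\J^T\X_\J)^{-1}\|_{\infty,1}\},\qquad K_\emptyset=1 .
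\]
An admissible pair determines constants $K\ge1$ and $\delta\in(0,1]$:
\begin{align*}
l_0\text{-penalty}:&\quad K=\max_{|\J|\le2k^*}K_\J,\quad \delta=1;\\
\text{other SSPs}:&\quad K=K_\I,\quad \delta=1-erc(\X,\I).
\end{align*}
The empty support is always admissible, with $K=\delta=1$.

\subsection{High SNR consistency: Definition and main result}
{\bf Definition 3:} An SSP is high SNR consistent for a class of pairs $(\X,\beta)$ if $PE\to0$ for each pair in the class. Here $\tau$ is a deterministic function of $\sigma$, which may depend on $\X$ but not on $\beta$.

\begin{thm}\label{main}
Each of the six SSPs has the following properties.\\
T1). If $(\X,\I)$ is admissible and (\ref{crit}) holds, then $PE\to0$.\\
T2). If $\col(\X_\I)\neq\col(\X)$, there is a constant $C=C(\X,\I)$ with $PE\ge2Q(C\tau/\sigma)$ for all $\sigma$. Hence $PE\to0$ only if $\tau/\sigma\to\infty$.\\
T3). If $\beta\neq{\bf 0}$ and $PE\to0$ for $(\X,c\beta)$ for every $c>0$, then $\tau\to0$.\\
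In particular, if $(\X,\I)$ is admissible and $\emptyset\ne\I\ne[p]$, the SSP is high SNR consistent for $\{(\X,\beta):\supp(\beta)=\I\}$ iff (\ref{crit}) holds.
\end{thm}

T1) contains Theorems 1, 4, 7, 10 and 11 of \cite{KK}. T2) contains Theorems 2, 5 and 8(1). T3) gives Theorems 3, 6 and 8(2), as explained in Remark \ref{class}. Theorem 9, on orthonormal matrices, is treated in Section VI-B.

Sufficiency comes from a statement that involves no probability.

\begin{thm}\label{det}
Let $(\X,\I)$ be admissible and let $\w\in\mathbb{R}^n$ be arbitrary. Each of the six SSPs returns $\hat\I=\I$ whenever
\begin{equation}\label{window}
3K\eps<\delta\tau\quad\text{and}\quad 2K\tau\le\beta_{min}.
\end{equation}
\end{thm}

Theorem \ref{det} implies T1). Indeed, under (\ref{crit}) the second inequality in (\ref{window}) holds for all small $\sigma$, and then
\begin{equation}\label{upper}
PE\le\mathbb{P}\Big(\frac{\eps}{\sigma}\ge\frac{\delta}{3K}\,\frac{\tau}{\sigma}\Big)\to0,
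\end{equation}
because the law of $\eps/\sigma$ does not depend on $\sigma$.

\subsection{Two bounds common to all SSPs}
\begin{lemma}\label{res}
Any estimate $\hat\beta$ returned by one of the six SSPs satisfies $\|\X^T\rr(\hat\beta)\|_\infty\le\tau$.
\end{lemma}
\begin{proof}
For $l_1$-error, DS and OMP, this follows from the constraint or stopping condition and (\ref{unit}). For the two penalties, let $g=\X_j^T\rr(\hat\beta)$ and suppose $|g|>\tau$. Adding $g$ to $\hat\beta_j$ lowers the $l_0$-penalty objective by at least $g^2-\tau^2$. Adding $\operatorname{sign}(g)(|g|-\tau)$ lowers the $l_1$-penalty objective by at least $(|g|-\tau)^2/2$. Both contradict optimality.
\end{proof}

\begin{lemma}\label{stab}
If $\X_\J$ has full column rank and $\I\cup\supp(\bb)\subseteq\J$, then $\|\bb-\beta\|_1\le K_\J\big(\|\X_\J^T\rr(\bb)\|_\infty+\eps\big)$.
\end{lemma}
\begin{proof}
We have $\X_\J(\beta-\bb)_\J=\rr(\bb)-\w$. Multiply by $(\X_\J^T\X_\J)^{-1}\X_\J^T$ and use (\ref{unit}).
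\end{proof}

From here to the end of Section V we assume the hypotheses of Theorem \ref{det}. In particular $\eps<\delta\tau\le\tau$, so $\beta$ is feasible for both constrained programs, and all four programs have minimizers.

The two lemmas exclude missed discoveries. If $\J=\I\cup\hat\I$ indexes independent columns and $K_\J\le K$, they give
\begin{equation}\label{nomiss}
\|\hat\beta-\beta\|_1\le K(\tau+\eps)<\beta_{min},\quad\text{so that}\quad\I\subseteq\hat\I .
\end{equation}
For the five SSPs analysed under ERC, it is therefore enough to show that $\hat\I\subseteq\I$.

\section{High SNR consistency of $l_0$-penalty}
\begin{proof}[Proof of Theorem \ref{det} for $l_0$-penalty]
Comparing the objective at $\hat\beta$ and at $\beta$ gives
\[
\tau^2|\hat\I|\le\eps^2+\tau^2k^*<\tau^2(k^*+1).
\]
Thus $|\hat\I|\le k^*$ and $|\I\cup\hat\I|\le2k^*$. By the spark condition, (\ref{nomiss}) applies and gives $\I\subseteq\hat\I$. Since $|\hat\I|\le|\I|$, the two sets are equal.
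\end{proof}

\section{High SNR consistency of convex relaxations}
Assume ERC. To any $\bb\in\mathbb{R}^p$ we associate the vector $\bar\bb$ supported in $\I$ with $\bar\bb_\I=\X_\I^\dagger\X\bb$. Thus $\X\bar\bb=\PP\X\bb$, and $\bar\bb=\bb$ if $\bb$ is already supported in $\I$.

\begin{lemma}\label{proj}
Let $m=\sum_{j\notin\I}|\bb_j|$ and $M=\|\X_\I^T\rr(\bb)\|_\infty$. Then:\\
A1). $\|\bar\bb\|_1\le\|\bb\|_1-\delta m$.\\
A2). $\|\rr(\bar\bb)\|_2^2\le\|\rr(\bb)\|_2^2+2\eps m$.\\
A3). $\|\X_\I^T\rr(\bar\bb)\|_\infty=M$, and $|\X_j^T\rr(\bar\bb)|\le(1-\delta)M+\eps$ for all $j\notin\I$.
\end{lemma}
\begin{proof}
A1) follows from $\bar\bb_\I=\bb_\I+\sum_{j\notin\I}\bb_j\X_\I^\dagger\X_j$, since $\|\X_\I^\dagger\X_j\|_1\le1-\delta$ for $j\notin\I$. Next, $\PP\X\beta=\X\beta$ gives
\begin{equation}\label{split}
\rr(\bar\bb)=\PP\rr(\bb)+({\bf I}_n-\PP)\w .
\end{equation}
The vector ${\bf u}=({\bf I}_n-\PP)\X\bb=({\bf I}_n-\PP)\sum_{j\notin\I}\bb_j\X_j$ satisfies $\|{\bf u}\|_2\le m$. By (\ref{split}), ${\bf u}^T\rr(\bar\bb)={\bf u}^T\w\le\eps m$. Squaring $\rr(\bb)=\rr(\bar\bb)-{\bf u}$ now gives A2). For A3), multiply (\ref{split}) by $\X_\I^T$ or by $\X_j^T$, and use $\X_\I^T\PP=\X_\I^T$ and $\X_j^T\PP=(\X_\I^\dagger\X_j)^T\X_\I^T$.
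\end{proof}

In words, removing the false discoveries saves at least $\delta m$ in $l_1$ norm and costs at most $2\eps m$ in squared residual. Both amounts are linear in $m$, so even an arbitrarily small false discovery can be ruled out.

In the next three proofs, take $\bb=\hat\beta$, so that $M\le\tau$ by Lemma \ref{res}. We suppose that $m>0$ and exhibit a strictly better vector. The contradiction shows $\hat\I\subseteq\I$, and (\ref{nomiss}) then gives $\hat\I=\I$.

\subsection{Analysis of $l_1$-penalty}
\begin{proof}[Proof of Theorem \ref{det} for $l_1$-penalty]
By A1) and A2), replacing $\bb$ by $\bar\bb$ lowers the objective by at least $(\delta\tau-\eps)m>0$.
\end{proof}

\subsection{Analysis of $l_1$-error}
Here $\bar\bb$ may be infeasible, so we move it towards $\beta$, which is strictly feasible.
\begin{proof}[Proof of Theorem \ref{det} for $l_1$-error]
Let
\[
\bb'=(1-t)\bar\bb+t\beta,\qquad t=\frac{2\eps m}{\tau^2-\eps^2+2\eps m}\in[0,1).
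\]
By convexity and A2), $\bb'$ is feasible:
\[
\|\rr(\bb')\|_2^2\le(1-t)(\tau^2+2\eps m)+t\eps^2=\tau^2 .
\]
By Lemma \ref{stab} and A3), $\|\beta-\bar\bb\|_1\le K(\tau+\eps)$. Using A1) and $t\le2\eps m/(\tau^2-\eps^2)$, we obtain
\[
\|\bb'\|_1\le\|\bar\bb\|_1+tK(\tau+\eps)\le\|\bb\|_1-\Big(\delta-\frac{2K\eps}{\tau-\eps}\Big)m .
\]
This is less than $\|\bb\|_1$, because (\ref{window}) gives $\delta(\tau-\eps)>3K\eps-\eps\ge2K\eps$.
\end{proof}

\subsection{Analysis of Dantzig selector}
\begin{proof}[Proof of Theorem \ref{det} for DS]
Since $M\le\tau$ and $(1-\delta)M+\eps<\tau$, A3) shows that $\bar\bb$ is feasible. By A1), $\|\bar\bb\|_1<\|\bb\|_1$.
\end{proof}

\section{Analysis of orthogonal matching pursuit}
We show that OMP makes a correct choice whenever it does not stop. One argument covers both stopping conditions.

\begin{proof}[Proof of Theorem \ref{det} for OMP]
Suppose that the indices selected so far lie in $\I$ and that the stopping condition fails at the current estimate $\bb$. For either condition, (\ref{unit}) gives $\|\rr(\bb)\|_2\ge\tau$. With $M=\|\X_\I^T\rr(\bb)\|_\infty$, (\ref{unit}) and Lemma \ref{stab} give
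\[
\tau\le\|\rr(\bb)\|_2\le\|\beta-\bb\|_1+\eps\le K(M+2\eps).
\]
Hence $3K\eps<\delta\tau\le K(\delta M+2\eps)$, that is, $\eps<\delta M$. Since $\bar\bb=\bb$, A3) shows that $|\X_j^T\rr(\bb)|<M$ for all $j\notin\I$. The next index therefore lies in $\I$. It is new, because $M>0$ and $\rr(\bb)$ is orthogonal to the selected columns. By induction, OMP stops within $k^*$ iterations with $\hat\I\subseteq\I$, and (\ref{nomiss}) gives $\hat\I=\I$.
\end{proof}

This completes the proof of Theorem \ref{det}, and hence of T1).

\section{High SNR consistency: Necessary conditions}
\subsection{Necessary conditions for all six SSPs}
\begin{proof}[Proof of T2)]
Choose a unit vector ${\bf v}=\X{\bf a}$ orthogonal to $\col(\X_\I)$, and put $C=\|{\bf a}\|_1$. If $\hat\I=\I$, then $\rr(\hat\beta)-\w\in\col(\X_\I)$, and Lemma \ref{res} gives
\[
|{\bf v}^T\w|=|{\bf a}^T\X^T\rr(\hat\beta)|\le C\tau .
\]
Therefore $PE\ge\mathbb{P}(|{\bf v}^T\w|>C\tau)=2Q(C\tau/\sigma)$.
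\end{proof}

\begin{proof}[Proof of T3)]
Any $\y$ can be read as the zero signal observed with noise $\y$. Theorem \ref{det} for the empty support thus shows that $\hat\I=\emptyset$ whenever $3\|\y\|_2<\tau$. Suppose that $\tau\ge\tau_0>0$ along a sequence $\sigma\to0$, and choose $c>0$ with $3c\|\X\beta\|_2<\tau_0$. For the signal $c\beta$, we have $\mathbb{P}(3\|\y\|_2<\tau_0)\to1$. Hence $PE\to1$ along that sequence.
\end{proof}

The last assertion of Theorem \ref{main} follows because every admissible pair with $\I\neq[p]$ meets the hypothesis of T2). To see this, take $j\notin\I$. Under ERC, $\|\PP\X_j\|_2\le\|\X_\I^\dagger\X_j\|_1<1=\|\X_j\|_2$. Under the spark condition, the columns indexed by $\I\cup\{j\}$ are independent, since either $k^*=0$ or $k^*+1\le2k^*$. In both cases $\X_j\notin\col(\X_\I)$. Theorem \ref{main} is proved.

Theorems 5 and 8(1) of \cite{KK} assume instead that a strict superset of $\I$ satisfies ERC. Its columns are then independent, so T2) applies there too.

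\begin{remark}\label{class}
The necessity of $\tau\to0$ is a statement about a class of signals. It fails for one fixed $\beta\ne{\bf 0}$, since (\ref{upper}) gives $PE\to0$ with the constant threshold $\tau=\beta_{min}/(2K)$. Accordingly, \cite[Definition 4]{KK} defines consistency over a class, and the proofs of Theorems 3 and 6 there end by invoking that the signal is unknown. All the classes in \cite{KK} are closed under scaling of $\beta$, which is all that T3) needs.
\end{remark}

\begin{remark}
The description of OMP in \cite{KK} performs one iteration before testing the stopping condition, and so presumes $k^*\ge1$. It agrees with ours unless ours returns $\emptyset$. Hence Theorem \ref{det} and T1) hold for it when $k^*\ge1$, and the proof of T2) is unchanged. If $3\|\y\|_2<\tau$, it stops after one index, so T3) holds for it when $k^*\ge2$.
\end{remark}

\subsection{Dantzig selector with orthonormal columns}
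Theorem 9 of \cite{KK} describes consistency for a fixed $\beta$ when $\X^T\X={\bf I}_p$. As observed there, DS then decouples, and $j\in\hat\I$ iff $|\beta_j+\X_j^T\w|>\tau$. An index $j\notin\I$ is selected with probability $2Q(\tau/\sigma)$. An index $j\in\I$ is missed with probability
\[
Q\Big(\frac{|\beta_j|-\tau}{\sigma}\Big)-Q\Big(\frac{|\beta_j|+\tau}{\sigma}\Big),
\]
where the second term always tends to zero. Hence $PE\to0$ iff
\[
\tau/\sigma\to\infty\quad\text{and}\quad(\beta_{min}-\tau)/\sigma\to\infty ,
\]
with the first condition omitted if $\I=[p]$. When $\lim\tau$ exists and differs from $\beta_{min}$, the second condition is the condition $\lim\tau<\beta_{min}$ of \cite{KK}. The form above also settles the boundary case. For example, $\tau=\beta_{min}-\sqrt\sigma$ is consistent.

\subsection{On convergence rates}
Under the hypotheses of T1) and T2), Gaussian tail bounds in (\ref{upper}) and T2) show that $\log(1/PE)$ has exact order $\tau^2/\sigma^2$ for all six SSPs. We have not optimized the constants.

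The finer bounds for $l_1$-penalty in \cite[Section IV-B]{KK} also follow from our argument. The proof of A2) uses only the component $({\bf I}_n-\PP)\w$ of the noise, so $\hat\I\subseteq\I$ once $\|({\bf I}_n-\PP)\w\|_2<\delta\tau$. In that case $\hat\beta_\I=\X_\I^\dagger\y-\X_\I^\dagger\rr(\hat\beta)$. By Lemma \ref{res}, no index is missed if every entry of $\X_\I^\dagger\y$ exceeds $\tau\|(\X_\I^T\X_\I)^{-1}\|_{\infty,\infty}$ in magnitude. These are the two events whose probabilities are estimated in \cite{KK}.

\section{Conclusion}
The high SNR consistency criterion of \cite{KK} follows from a shared residual bound, the inversion of a Gram matrix and one orthogonal projection. These show that each SSP recovers the support whenever its threshold is large compared with the noise and small compared with the signal. The residual bound gives the first necessary condition, and the recovery statement applied to the zero signal gives the second.

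\end{document}
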